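\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\wick}[1]{{:}#1{:}}

\title{Block-Independent Likelihood Ratio Testing\\ with Blocks Almost as Large as the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Block Independent Likelihood Ratio Test (BILT) compares two Gaussian mean vectors by adding the log-likelihood ratios of blocks of variables. Its null distribution is known to be asymptotically normal when the sample size $N$ and the block size $b$ are fixed and the block statistics are stationary and strongly mixing. We determine the null distribution for blocks that may be almost as large as the sample. It is a weighted chi-square law plus an independent normal term, up to an error that vanishes as $N-b\to\infty$, however slowly. The error bound is uniform over all dimensions and all covariance matrices. The variance is, to first order, an explicit function of the canonical correlations between blocks. This gives a necessary and sufficient condition for asymptotic normality, which becomes weaker than the usual trace condition when $b/N\to1$. We also obtain a consistent variance estimator that needs no bandwidth, and the asymptotic power. For bounded $N$ the same condition remains sufficient, so the earlier theorem is recovered without its mixing assumptions.
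\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_{n_1}\sim N_p(\mu_1,\Sigma)$ and $Y_1,\dots,Y_{n_2}\sim N_p(\mu_2,\Sigma)$ be independent, and put $N=n_1+n_2$. The problem is to test
\[
H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2 .
\]
Hotelling's statistic requires $p\le N-2$. For larger $p$, \citet{shin} proposed to split the variables into $K$ blocks and to add the blockwise log-likelihood ratios. Their test, BILT, extends the diagonal likelihood ratio test of \citet{hu19}. They proved its asymptotic normality for fixed $N$, a fixed common block size, and stationary, strongly mixing block statistics. Larger blocks often gain power in their simulations, and their Remark~2 raises the choice of block size. This leads to the question of how large the blocks may be, and what the null distribution then is.

Earlier work treats the two ends of the range. For a single block of size proportional to $N$, see \citet{bs} and \citet{pz}. For many small blocks, see \citet{sd}, \citet{feng} and \citet{hu19,hu24}. Under strong dependence, sums of weighted chi-square and normal variables were found as limits by \citet{jl} for the diagonal Hotelling statistic, and by \citet{wx} for an unstandardized statistic. The central limit theorem of \citet{bardet} for nonstationary functions of Gaussian vectors keeps the dimension of each vector fixed. We know of no null limit theorem for many arbitrarily dependent blocks whose sizes are comparable to $N$.

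Write $b$ for the largest block size. The contributions of this paper are the following.
\begin{itemize}
\item We find the covariance of any two block statistics, with relative error $O(1/(N-b))$. To this accuracy it depends only on $N$ and the sum of their squared canonical correlations.
\item We approximate the null distribution of BILT with an error that depends on $N-b$ alone. The number of blocks and their dependence are unrestricted, and their sizes may differ. When $N-b\to\infty$, this yields a necessary and sufficient condition for a normal limit.
\item The condition is also sufficient when $N$ is bounded. This contains the main theorem of \citet{shin}.
\item For $N-b\to\infty$ we give a variance estimator that is consistent whenever the limit is normal. We derive the power of the resulting test without the earlier restriction $K=o(N^2)$.
\end{itemize}

The proofs combine two classical tools. The first is the factorization of Wilks' statistic into independent beta variables \citep[Chapter~8]{anderson}, which makes a centered block statistic a martingale in the variables of its block. The second is the description of noise stability by random subsets of coordinates \citep{es,od}. Together they let us compare two arbitrarily correlated blocks with two blocks that share some variables and are otherwise independent. The comparison stays accurate when the block sample covariance matrices are nearly singular.

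\medskip
\noindent\textbf{Outline.} Section~\ref{s2} recalls BILT. Section~\ref{s3} states the results, and Section~\ref{s4} applies them to three covariance structures. Section~\ref{s5} lists what remains open. The proofs are in the appendices.

\section{Preliminary}\label{s2}
Let the blocks have sizes $p_1,\dots,p_K$, with $b=\max_kp_k\le N-2$. Partition $\Sigma$ and the pooled sample covariance matrix $S$ accordingly. We assume only that each $\Sigma_{kk}$ is nonsingular. In particular, blocks may overlap, since a variable can be listed more than once. The BILT statistic is $T=\sum_{k=1}^KU_{N,k}$, where
\[
U_{N,k}=N\log\Big\{1+\frac{n_1n_2}{N(N-2)}(\bar X_k-\bar Y_k)^\top S_{kk}^{-1}(\bar X_k-\bar Y_k)\Big\}
\]
and $\bar X_k,\bar Y_k$ are the sample means of block $k$. With $\Psi$ the digamma function, its null mean is
\[
\E_0T=N\sum_{k=1}^K\Big\{\Psi\Big(\frac{N-1}2\Big)-\Psi\Big(\frac{N-1-p_k}2\Big)\Big\}
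\]
\citep[Lemma~1]{shin}. We write $\sigma^2$ for its null variance.

\begin{theorem}[Theorem~3 in \citealp{shin}]\label{t1}
Let $p_k=b$ for all $k$, and fix $N\ge b+3$. Suppose that $\{U_{N,k}\}$ is stationary with autocovariances $\gamma(l)$, and that its strong mixing coefficients satisfy $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$. Then, under $H_0$ and as $K\to\infty$,
\[
\frac{T-\E_0T}{\tau\sqrt K}\dto N(0,1),\qquad \tau^2=\gamma(0)+2\sum_{l\ge1}\gamma(l)<\infty .
\]
\end{theorem}

\section{Method}\label{s3}
\subsection{Variance of the BILT statistic}
Put $n=N-1$ and $m=n-b$. Let $\Sigma^{\rm w}=\diag(\Sigma_{11},\dots,\Sigma_{KK})$ and
\[
R=(\Sigma^{\rm w})^{-1/2}\,\Sigma\,(\Sigma^{\rm w})^{-1/2},
\]
with blocks $R_{jk}$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. Define
\[
t_{jk}=\tr(R_{jk}R_{kj}),\qquad \bar t_{jk}=\frac{n\,t_{jk}}{n-t_{jk}},\qquad s^2=2\sum_{j,k=1}^K\bar t_{jk}.
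\]
Thus $t_{jk}$ is the sum of the squared canonical correlations between blocks $j$ and $k$. We have $t_{jk}\le b$, $t_{kk}=p_k$ and $\sum_{j,k}t_{jk}=\tr R^2$. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{l1}
Under $H_0$, $\Cov(U_{N,j},U_{N,k})\ge2t_{jk}$ for all $j,k$. If $m\ge20$, then
\[
\big|\Cov(U_{N,j},U_{N,k})-2\bar t_{jk}\big|\le C\,\bar t_{jk}/m,\qquad\text{and hence}\qquad |\sigma^2/s^2-1|\le C/m .
\]
\end{lemma}
\noindent Appendix~\ref{aA} contains the proof.

\subsection{Asymptotic null distribution}
Let $\zeta_0,\dots,\zeta_p$ be independent standard normal variables, and set
\[
L=\frac1s\Bigg\{\sum_{i=1}^p\lambda_i(\zeta_i^2-1)+\Bigg(2\sum_{j,k}\frac{t_{jk}^2}{n-t_{jk}}\Bigg)^{1/2}\zeta_0\Bigg\}.
\]
This variable has mean zero and variance one. The first term in braces is the centered statistic that one would use if $\Sigma^{\rm w}$ were known. The second accounts for estimating $\Sigma^{\rm w}$. Our main result is the following.

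\begin{theorem}\label{t2}
For every $N$, every $K$, all block sizes $p_k\le N-2$ and every $\Sigma$, under $H_0$,
\[
\sup_x\Big|\Prob\Big(\frac{T-\E_0T}{s}\le x\Big)-\Prob(L\le x)\Big|\le C\,m^{-1/336}.
\]
\end{theorem}

In the limit statements below, $N$, $K$, the block sizes and $\Sigma$ may all vary along the sequence.

\begin{corollary}\label{c1}
Suppose that $N-b\to\infty$. Under $H_0$,
\[
\frac{T-\E_0T}{\sigma}\dto N(0,1)\qquad\text{if and only if}\qquad \lambda_1/s\to0 .
\]
\end{corollary}
\noindent Both results are proved in Appendix~\ref{aB}.

\begin{remark}
If $b=o(N)$, then $s^2\sim2\tr R^2$ and the normal term in $L$ is negligible. If $b/N$ stays away from one, the criterion is equivalent to the trace condition $\tr R^4=o(\tr^2R^2)$. If $b/N\to1$, the normal term can dominate, and BILT can be asymptotically normal although the trace condition fails; see Section~\ref{s4}.
\end{remark}

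\begin{remark}\label{r2}
The hypothesis $N-b\to\infty$ cannot be replaced by $N\to\infty$. Take $K=1$, fix $m$, and let $N\to\infty$. Then $\lambda_1/s\to0$ and $L\dto N(0,1)$. However, $(T-\E_0T)/s$ converges in law to $-\sqrt{m/2}\,(\log\chi^2_m-\E\log\chi^2_m)$.
\end{remark}

The next statement links these results to Theorem~\ref{t1}. It is a short consequence of Lemma~\ref{l1} and an inequality of \citet{chat}; see Appendix~\ref{aC}.

\begin{theorem}\label{t3}
Suppose that $N$ is bounded and $\lambda_1/s\to0$. Then $(T-\E_0T)/\sigma\dto N(0,1)$ under $H_0$. In particular, Theorem~\ref{t1} holds for $N\ge b+2$ with its mixing assumption replaced by $\tau^2<\infty$.
\end{theorem}

\subsection{Consistent estimator for $s^2$}
Let $n'=N-2$ and $\hat t_{jk}=\tr(S_{jj}^{-1}S_{jk}S_{kk}^{-1}S_{kj})$. For $b<n'$, define
\[
\hat s^2=2\sum_{j,k}\frac{n'^2}{(n'-p_j)(n'-p_k)}\Big(\hat t_{jk}-\frac{p_jp_k}{n'}\Big),\qquad \tilde Z=\frac{T-\E_0T}{\hat s}.
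\]
For blocks of size one, $\hat s^2$ is a multiple of the estimator of \citet{sd}. It involves no kernel, bandwidth or ordering of the blocks.

\begin{theorem}\label{t4}
Suppose that $N-b\to\infty$ and $\lambda_1/s\to0$. Then $\hat s/s\to1$ in probability, whatever $\mu_1$ and $\mu_2$ are. Consequently $\tilde Z\dto N(0,1)$ under $H_0$.
\end{theorem}

\subsection{Asymptotic power}
Write $\mu_1-\mu_2=\sqrt{N/(n_1n_2)}\,\delta$, and put $\Delta_k=\delta_k^\top\Sigma_{kk}^{-1}\delta_k$ and $\Delta=\sum_k\Delta_k$. Let $z_q=\Phi^{-1}(1-q)$.

\begin{theorem}\label{t5}
Under the assumptions of Theorem~\ref{t4}, if $\max_k\Delta_k=o(N)$, then
\[
\Prob(\tilde Z>z_q)=1-\Phi(z_q-\Delta/s)+o(1).
\]
\end{theorem}
\noindent For comparison, Theorem~4 of \citet{shin} assumes a fixed block size, bounded $\Delta_k$, stationarity, mixing and $K=o(N^2)$. Theorems~\ref{t4} and~\ref{t5} are proved in Appendix~\ref{aD}.

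\section{Examples}\label{s4}
In this section all blocks have size $b$, and $N-b\to\infty$.

\paragraph{Independent blocks.} Here $R=I$ and $s^2=2pn/(n-b)$. The limit is normal exactly when $p\to\infty$. The drift in Theorem~\ref{t5} is $\sqrt{1-b/n}\;\Delta/\sqrt{2p}$, so estimating the block covariances costs the factor $\sqrt{1-b/n}$.

\paragraph{Matrix-variate data.} Let $\Sigma=\Gamma\otimes\Sigma_0$, where $\Gamma$ is a $K\times K$ correlation matrix and $\Sigma_0$ is $b\times b$. Then $R=\Gamma\otimes I_b$ and
\[
s^2=2b\sum_{j,k}\frac{\Gamma_{jk}^2}{1-(b/n)\Gamma_{jk}^2}\ \ge\ 2b\lambda_1^2 .
\]
If $b\to\infty$, the test based on $\tilde Z$ is therefore asymptotically valid for every $K$ and every $\Gamma$.

\paragraph{Equicorrelation.} Let all pairs of variables have a fixed correlation $\rho\in(0,1)$. Two distinct blocks have one nonzero canonical correlation, $\kappa=b\rho/(1-\rho+b\rho)$. Hence
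\[
\lambda_1=1+(K-1)\kappa,\qquad s^2=\frac{2Kbn}{n-b}+\frac{2K(K-1)n\kappa^2}{n-\kappa^2}.
\]
The limit is normal if and only if $K=o\{bN/(N-b)\}$. For $K=b=N-\lfloor\sqrt N\rfloor$ it is normal, even though $\lambda_1^2/\tr R^2\to1/2$.

\section{Conclusion}\label{s5}
Once $N-b$ is large, the null distribution of BILT is described by the spectrum of $R$ and the numbers $t_{jk}$, with no assumption on the dependence between blocks. Three questions are not settled here. The exponent in Theorem~\ref{t2} has not been optimized, and the bound is not intended for numerical use. For bounded $N$ we prove only sufficiency of the criterion, and give no new variance estimator. Finally, the regime in which $N\to\infty$ while $N-b$ stays bounded needs a different criterion, by Remark~\ref{r2}.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma~\ref{l1}}\label{aA}
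We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms.

An orthogonal transformation of the observations gives an $n\times p$ Gaussian matrix $Z$ whose rows are independent with covariance $R$. Its first row is $z^\top$, where $z=\sqrt{n_1n_2/N}\,(\Sigma^{\rm w})^{-1/2}(\bar X-\bar Y)$. The other rows are centered and form a matrix $\Xi$ with $\Xi^\top\Xi=(N-2)(\Sigma^{\rm w})^{-1/2}S(\Sigma^{\rm w})^{-1/2}$. Under $H_0$, each block $Z_k$ has independent standard normal entries.

Consider first a single such block, with $r$ columns, and drop its subscript. Put $d=n-r$ and
\begin{gather*}
V=\Xi^\top\Xi,\qquad H=(d-2)V^{-1},\qquad f=\log(1+z^\top V^{-1}z),\qquad \bar f=f-\E f,\\
\ell=1-\frac nd\,e^{-f},\qquad Q=z^\top Hz-\tr H,\qquad \Omega=\frac{d-4}{d-2}\,\wick{(z^\top Hz)^2}.
\end{gather*}
The colons denote projection onto the Hermite polynomials of degree four in $z$, with $\Xi$ held fixed. Restoring subscripts, $U_{N,k}=Nf_k$. For two blocks, let $W_{jk}=H_jR_{jk}H_kR_{kj}$. Wick's formula gives
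\begin{equation}\label{wick}
\begin{split}
\E[Q_jQ_k\mid\Xi]&=2\tr W_{jk},\\
\E\big[\wick{(z_j^\top H_jz_j)^2}\;\wick{(z_k^\top H_kz_k)^2}\mid\Xi\big]&=8(\tr W_{jk})^2+16\tr W_{jk}^2 .
\end{split}
\end{equation}

Let $\phi=(\phi_r)_{0\le r\le b}$ be square integrable functions of $n\times r$ standard Gaussian matrices, with $\phi_0=0$. We call $\phi$ \emph{nested} if $\phi_r(ZO)=\phi_r(Z)$ for every orthogonal $O$, and
\[
\E[\phi_r(Z)\mid Z_J]=\phi_{|J|}(Z_J)
\]
for every set $J$ of columns. Nested families form a vector space. Write $v_\phi(r)=\E\phi_r^2$.

\begin{lemma}\label{lA1}
The family $\bar f$ is nested, and
\begin{equation}\label{vf}
\frac{2r}{nd}\le v_{\bar f}(r)\le\frac{2r}{nd}\Big(1+\frac4d\Big).
\end{equation}
If $m\ge20$, then $\ell$, $Q$ and $\Omega$ are also nested, and
\begin{gather}
v_{\bar f-Q/n}(r)+v_{\bar f-\ell}(r)\le Cr/(nd^2),\label{vrem}\\
v_\Omega(r)\le8(rn/d)^2(1+C/d)+Cr(n/d)^3,\label{vom}\\
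\|x^\top(H-I)y\|_4\le Cd^{-1/2}\quad\text{for all unit vectors }x,y.\label{entry}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Nesting.} Orthogonal invariance is clear. The variable $e^{-f}$ is the squared distance from the first basis vector of $\mathbb R^n$ to the column span of $Z$. Given $Z_J$, the other columns project to a uniformly distributed subspace of the orthogonal complement of the span of $Z_J$. Let a superscript $J$ mark objects built from $Z_J$ alone. Then
\[
e^{-f}=\beta e^{-f^J},\qquad \beta\sim{\rm Beta}\big(d/2,(r-|J|)/2\big)\ \text{independent of }Z_J .
\]
This shows that $\bar f$ and $\ell$ are nested.

Next, $1/(V^{-1})_{11}$ is the squared distance from the first column of $\Xi$ to the span of the others. The same argument, after a rotation, shows that for $x$ supported on $J$ we have $x^\top V^{-1}x=x^\top(V^J)^{-1}x/\beta'$. Here $\beta'$ has the law of $\beta$ and is independent of $\Xi_J$. With $d_J=n-|J|$,
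\[
\E\beta^{-1}=\frac{d_J-2}{d-2},\qquad \E\beta^{-2}=\frac{(d_J-2)(d_J-4)}{(d-2)(d-4)}.
\]
So conditioning $x^\top Hx$ or $\frac{d-4}{d-2}(x^\top Hx)^2$ on $\Xi_J$ gives the same expression built from $\Xi_J$. Conditioning on $z_J$ deletes the Hermite monomials that involve a coordinate outside $J$. Hence $Q$ and $\Omega$ are nested.

\emph{Moments of $f$ and $\ell$.} Since $e^{-f}\sim{\rm Beta}(d/2,r/2)$, we have $v_{\bar f}(r)=\Psi'(d/2)-\Psi'(n/2)$. The bounds $x^{-2}\le-\Psi''(x)\le x^{-2}+2x^{-3}$ give \eqref{vf}. Beta moments also give $\Var\ell=2r/\{d(n+2)\}$ and $\Cov(f,\ell)=2r/(nd)$. This proves \eqref{vrem} for $\bar f-\ell$.

\emph{Moments of $H$.} The first column of $H$ is $H_{11}(1,-c^\top)^\top$, where $c$ is the coefficient vector in the regression of the first column of $\Xi$ on the others. By normal regression theory, $H_{11}\sim(d-2)/\chi^2_d$ is independent of $c$. Moreover $|c|^2\sim\chi^2_{r-1}/\chi^2_{d+1}$ and $c_1^2\sim\chi^2_1/\chi^2_{d+1}$, with independent numerators and denominators. Together with rotation invariance, this gives \eqref{entry}. It also gives
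\begin{equation}\label{H2}
\E\{(H^2)_{11}\}^2=\frac{(d-2)^3}{(d-4)(d-6)(d-8)}\cdot\frac{(n-2)(n-4)}{(d-1)(d-3)}\le\frac{n^2}{d^2}\Big(1+\frac Cd\Big).
\end{equation}
By Minkowski's inequality, $\|\tr H^2\|_2\le(rn/d)(1+C/d)$.

Proposition~10.4 of \citet{hmt}, applied to $\Xi^\top$, gives
\[
\Prob\big\{\|V^{-1}\|^{1/2}\ge ue\sqrt{n-1}/d\big\}\le u^{-(d-1)}\qquad(u\ge1,\ r\ge2,\ d\ge5).
\]
Hence $\E\|H\|^4\le C(n/d)^4$, a bound that is immediate for $r=1$. It follows that $\E\tr H^4\le\E[\|H\|^2\tr H^2]\le Cr(n/d)^3$. Now \eqref{wick} with $j=k$ gives \eqref{vom}.

Finally, $\Var Q=2\E\tr H^2\le(2rn/d)(1+C/d)$. Gaussian integration by parts and the Sherman--Morrison formula give
\[
\Cov(f,Q)=\E[z^\top H\nabla_zf]=2(d-2)\,\E\big[\tr V^{-1}-\tr(V+zz^\top)^{-1}\big]=\frac{2r}{d-1}.
\]
Expanding the square proves \eqref{vrem} for $\bar f-Q/n$.
\end{proof}

Now fix two blocks $j,k$, possibly equal. Write $t=t_{jk}$, $\bar t=\bar t_{jk}$ and $u=\min(p_j,p_k)$. Rotate within each block so that $R_{jk}$ is rectangular diagonal, with entries $\kappa_1,\dots,\kappa_u\in[0,1]$. For a function $\phi$ of one block, let $\phi^{(\alpha)}$ be its component of Hermite degree $\alpha_i$ in column $i$ for $i\le u$, and of degree zero in any further columns. Mehler's formula states that
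\begin{equation}\label{mehler}
\E\,\phi(Z_j)\psi(Z_k)=\sum_{\alpha\in\mathbb N_0^u}\Big(\prod_i\kappa_i^{\alpha_i}\Big)\langle\phi^{(\alpha)},\psi^{(\alpha)}\rangle .
\end{equation}
Let $J$ be a random subset of $\{1,\dots,u\}$ that contains each $i$ independently with probability $\kappa_i^2$. Thus $\E|J|=t$.

\begin{lemma}\label{lA2}
On nested families, \eqref{mehler} is a symmetric positive semidefinite form, and
\begin{equation}\label{erase}
\E\,\phi(Z_j)\phi(Z_k)\le\E\,v_\phi(|J|).
\end{equation}
If $m\ge20$ and $a\in\{1,2,3\}$, then
\begin{equation}\label{bern}
\E\big[(n-|J|)^{-a}\mid i,i'\in J\big]\le(1+C/m)(n-t)^{-a}
\end{equation}
whenever $\kappa_i\kappa_{i'}>0$, where $i=i'$ is allowed. Consequently,
\begin{equation}\label{bern2}
\E\frac{|J|}{(n-|J|)^a}\le\frac{(1+C/m)\,t}{(n-t)^a},\qquad
\E\frac{|J|^2}{(n-|J|)^a}\le\frac{(1+C/m)(t^2+t)}{(n-t)^a}.
\end{equation}
\end{lemma}

\begin{proof}
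For a nested family, the components in \eqref{mehler} are those of $\phi_u$ for both blocks. This gives the first claim. Since $\phi_u$ is even in each column, only even $\alpha_i$ occur. Therefore
\[
\prod_i\kappa_i^{\alpha_i}\le\prod_{i:\alpha_i>0}\kappa_i^2=\Prob({\rm supp}\,\alpha\subset J).
\]
Nesting gives $\sum_{{\rm supp}\,\alpha\subset J}\|\phi^{(\alpha)}\|_2^2=v_\phi(|J|)$, and \eqref{erase} follows.

Given $i,i'\in J$, the variable $D=n-|J|$ is an integer constant at least $m$ plus independent Bernoulli variables. Its conditional mean $\bar D$ is at least $n-t-2$. For $0\le x\le1$, the conditional mean of $x^{D-a}$ is at most $e^{-(1-x)(\bar D-a)}$. Also
\[
D^{-a}\le\frac1{(a-1)!}\int_0^1x^{D-a}(1-x)^{a-1}\,dx .
\]
So the left side of \eqref{bern} is at most $(\bar D-a)^{-a}\le(n-t-5)^{-a}$. Since $n-t\ge m$, this proves \eqref{bern}. Writing $|J|$ as a sum of indicators gives \eqref{bern2}.
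\end{proof}

\begin{proof}[Proof of Lemma~\ref{l1}]
Apply \eqref{mehler} to $\bar f$, keeping only the indices $\alpha$ with a single nonzero entry, equal to two. For a one-column block,
\[
\E[(z^2-1)f]=\E[z\,\partial_zf]=2\E[z^2/(z^2+V)]=2/n .
\]
Each retained component thus has squared norm at least $2/n^2$. Hence $\Cov(U_{N,j},U_{N,k})\ge2t$.

Now let $m\ge20$. By \eqref{vf}, \eqref{bern2} and Jensen's inequality,
\begin{equation}\label{Ev}
2\bar t\le n^2\,\E\,v_{\bar f}(|J|)\le2\bar t\,(1+C/m).
\end{equation}
It remains to bound the loss in \eqref{erase}. For even $\alpha$,
\[
\prod_{i:\alpha_i>0}\kappa_i^2-\prod_i\kappa_i^{\alpha_i}\le\Prob({\rm supp}\,\alpha\subset J)\sum_{i:\alpha_i>0}(1-\kappa_i^2)\Big(\frac{\alpha_i}2-1\Big).
\]
The loss is therefore at most $\sum_i(1-\kappa_i^2)\E[1_{\{i\in J\}}\epsilon_i(J)]$, where, for a fixed set $J$,
\[
\epsilon_i(J)=\sum_{\alpha:\ i\in{\rm supp}\,\alpha\subset J}\Big(\frac{\alpha_i}2-1\Big)\|\bar f^{(\alpha)}\|_2^2=\frac12\E|\nabla_if^J|^2-\E\Var(f^J\mid Z_{J\setminus i})
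\]
and $\nabla_i$ is the gradient in column $i$.

Put $d=n-|J|$. Given $Z_{J\setminus i}$, the function $f^J$ is a constant plus $\log(|y|^2/|y'|^2)$. Here $y\sim N(0,I_{d+1})$ is the residual of column $i$ in a suitable orthonormal basis, and $y'$ consists of its last $d$ coordinates. The squared gradient is $4/|y'|^2-4/|y|^2$. The variance is $\Psi'(d/2)-\Psi'((d+1)/2)\ge2/\{d(d+1)\}$. Thus
\[
\epsilon_i(J)\le\frac2{(d-1)(d-2)}-\frac2{d(d+1)}\le\frac C{d^3}.
\]
We also have $\sum_i\kappa_i^2(1-\kappa_i^2)\le\min(t,n-t)\le2t(n-t)/n$. By \eqref{bern}, the loss is at most $Ct/\{n(n-t)^2\}\le C\bar t/(n^2m)$. Combining this with \eqref{Ev} and $N/n=1+1/n$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{t2} and Corollary~\ref{c1}}\label{aB}
We may assume $m\ge20$. By \eqref{vrem} and Lemma~\ref{lA2},
\begin{equation}\label{pairrem}
0\le\E(n\bar f_j-Q_j)(n\bar f_k-Q_k)\le C\bar t_{jk}/m .
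\end{equation}
From now on let $H=\diag(H_1,\dots,H_K)$, and let $z$ be the full first row. Summing \eqref{pairrem} and using Lemma~\ref{l1} gives
\begin{equation}\label{quad}
\big\|T-\E_0T-(z^\top Hz-\tr H)\big\|_2\le Csm^{-1/2}.
\end{equation}
Put $M=R^{1/2}HR^{1/2}$, and note that $\tr M=\tr H$. Given $\Xi$, the form $z^\top Hz-\tr H$ is a centered weighted chi-square variable whose weights are the eigenvalues of $M$. We show that $2\tr M^2$ is close to $s^2$, and that $\|M-R\|$ is small relative to $s$.

Let $h=m^{1/3}$. Split $R_{jk}=F_{jk}+G_{jk}$ by its singular value decomposition, assigning to $F_{jk}$ the singular values with $\kappa_i^2>t_{jk}/h$. Then
\[
{\rm rank}\,F_{jk}\le h,\qquad \|G_{jk}\|^2\le t_{jk}/h,\qquad F_{kj}=F_{jk}^\top .
\]
Define $\xi_{jk}=\tr W_{jk}$ and $\eta_{jk}=\tr\{(H_jG_{jk}H_kG_{kj})^2\}\ge0$.

\begin{lemma}\label{lB1}
For all $j,k$, we have $\E(\xi_{jk}-\bar t_{jk})^2+\E\eta_{jk}\le C\bar t_{jk}^2/h$.
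\end{lemma}

\begin{proof}
Drop the subscripts $jk$ and use the bases chosen before \eqref{mehler}.

\emph{Case $t\ge h$.} Here $G=R_{jk}$. By \eqref{wick}, $2\E\xi=\E Q_jQ_k$. Lemma~\ref{l1}, \eqref{pairrem} and the triangle inequality for the form \eqref{mehler} give
\[
|\E\xi-\bar t|\le C\bar t\,m^{-1/2}.
\]
Now apply \eqref{erase} to $\Omega$. By \eqref{wick}, \eqref{vom} and \eqref{bern2},
\[
\E\xi^2+2\E\eta\le\Big(1+\frac Cm\Big)\frac{n^2(t^2+t)}{(n-t)^2}+\frac{Ctn^3}{(n-t)^3}\le\bar t^{\,2}\Big(1+\frac Ct+\frac Cm\Big).
\]
The last step uses $tn^3/(n-t)^3=\bar t^{\,2}\{1/t+1/(n-t)\}$. Hence
\[
\E(\xi-\bar t)^2+2\E\eta\le C\bar t^{\,2}(t^{-1}+m^{-1/2})\le C\bar t^{\,2}/h .
\]

\emph{Case $t<h$.} Write $A=H_j$ and $A'=H_k$. For a tuple $\mathbf i=(i_1,\dots,i_4)$, let $o(\mathbf i)$ be the set of indices that occur an odd number of times. Let $\pi$ be a product of two entries of $A$ whose four indices are those of $\mathbf i$, and let $\pi'$ be such a product for $A'$. Both are odd in each column belonging to $o(\mathbf i)$. By \eqref{mehler},
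\[
|\E\pi\pi'|\le\|\pi\|_2\|\pi'\|_2\prod_{i\in o(\mathbf i)}\kappa_i .
\]
The five multiplicity patterns $(1,1,1,1)$, $(2,1,1)$, $(2,2)$, $(3,1)$ and $(4)$ give
\begin{equation}\label{patterns}
\sum_{\mathbf i}\kappa_{i_1}\kappa_{i_2}\kappa_{i_3}\kappa_{i_4}\prod_{i\in o(\mathbf i)}\kappa_i\le C(t^4+t^3+t^2)\le Ct^2h^2 .
\end{equation}

We have $\xi=\sum_{i,i'}\kappa_i\kappa_{i'}A_{ii'}A'_{ii'}$. By \eqref{entry}, the terms with $i=i'$ sum to $t$ up to an $L^2$ error $Ctm^{-1/2}$. By \eqref{entry} and \eqref{patterns}, the sum of the other terms has second moment at most $Ct^2h^2/m^2$. Since $0\le\bar t-t\le th/m$, the bound for $\xi$ follows.

Let $g_i\le\kappa_i$ be the diagonal entries of $G$. Then
\[
\eta=\sum_{\mathbf i}g_{i_1}g_{i_2}g_{i_3}g_{i_4}\,A_{i_1i_2}A'_{i_2i_3}A_{i_3i_4}A'_{i_4i_1}.
\]
The constant tuples contribute at most $C\sum_ig_i^4\le Ct^2/h$ to $\E\eta$. Every other tuple produces at least two off-diagonal factors. By \eqref{entry} and \eqref{patterns}, these tuples contribute at most $Ct^2h^2/m=Ct^2/h$.
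\end{proof}

\begin{lemma}\label{lB2}
We have $\|2\tr M^2-s^2\|_2\le Cs^2m^{-1/6}$ and $\E\|M-R\|^2\le Cs^2m^{-1/24}$.
\end{lemma}

\begin{proof}
The first bound follows from $\tr M^2=\sum_{j,k}\xi_{jk}$, Lemma~\ref{lB1} and Minkowski's inequality.

For the second, write $\bar H=H-I=\Theta O\Theta$, where $\Theta=|\bar H|^{1/2}$ and $O$ is a block diagonal orthogonal matrix. Note that $\Theta^2\preceq H+I$. With $F=(F_{jk})$ and $G=(G_{jk})$, put
\[
B=O\Theta R\Theta,\qquad B_F=O\Theta F\Theta,\qquad B_G=B-B_F .
\]
Since $M-R=R^{1/2}\bar HR^{1/2}$ is symmetric, $\|M-R\|^4\le\tr\{(M-R)^4\}=\tr B^4$. The identity $B^4-B_F^4=\sum_{a=0}^3B^aB_GB_F^{3-a}$ then gives
\begin{equation}\label{tele}
\|M-R\|^4\le|\tr B_F^4|+4\|B_G\|\,(\|B\|_F+\|B_F\|_F)^3 .
\end{equation}

\emph{The low-rank part.} If $\Pi,\Pi'$ are deterministic orthogonal projections of rank at most $h$, then \eqref{entry} gives
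\begin{equation}\label{compress}
\big\|\,\|\Pi\bar H_k\Pi'\|_F\big\|_4\le Chm^{-1/2}=Ch^{-1/2}.
\end{equation}
Expand
\[
\tr B_F^4=\sum_{i,j,k,l}\tr(\bar H_iF_{ij}\bar H_jF_{jk}\bar H_kF_{kl}\bar H_lF_{li}).
\]
In each term, such projections can be inserted on both sides of every factor $\bar H$. By H\"older's inequality,
\[
\E|\tr B_F^4|\le Ch^{-2}\sum_{i,j,k,l}(t_{ij}t_{jk}t_{kl}t_{li})^{1/2}\le Ch^{-2}\Big(\sum_{j,k}t_{jk}\Big)^2\le Ch^{-2}s^4 .
\]

\emph{The Frobenius norms.} We have $\|B\|_F^2\le\tr\{(M+R)^2\}$, whose mean is at most $Cs^2$. If $\Pi,\Pi'$ project onto the column and row spaces of $F_{jk}$, then
\[
\|\Theta_jF_{jk}\Theta_k\|_F^2\le t_{jk}\,\|\Pi(H_j+I)\Pi\|\,\|\Pi'(H_k+I)\Pi'\| .
\]
By \eqref{compress}, it follows that $\E\|B_F\|_F^2\le Cs^2$.

\emph{The remaining part.} We have $\|B_G\|^2\le\sum_{j,k}\|\Theta_jG_{jk}\Theta_k\|^2$. Since $\Theta^2\preceq H+I$,
\[
\|\Theta_jG_{jk}\Theta_k\|^2\le\|H_j^{1/2}G_{jk}H_k^{1/2}\|^2+\|G_{kj}H_jG_{jk}\|+\|G_{jk}H_kG_{kj}\|+\|G_{jk}\|^2 .
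\]
The first term is at most $\eta_{jk}^{1/2}$, and the last is at most $t_{jk}/h$. The second is at most $\|G_{jk}\|^2+\|G_{kj}\bar H_jG_{jk}\|_F$, whose mean is at most $t_{jk}/h+Ct_{jk}m^{-1/2}$ by \eqref{entry}. The third is bounded in the same way. Lemma~\ref{lB1} now gives $\E\|B_G\|^2\le Cs^2h^{-1/2}$.

Take square roots in \eqref{tele} and apply H\"older's inequality with exponents $4$ and $4/3$. This yields $\E\|M-R\|^2\le Cs^2(h^{-1}+h^{-1/8})$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\omega(x)=-\frac12\log(1-2{\rm i}x)-{\rm i}x+x^2$, so that $\omega(0)=0$ and $|\omega'(x)|\le4x^2$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ be the eigenvalues of $M$. The characteristic function of $(z^\top Hz-\tr H)/s$ given $\Xi$, and that of $L$, are respectively
\[
\exp\Big\{-\frac{y^2\tr M^2}{s^2}+\sum_i\omega\Big(\frac{y\hat\lambda_i}s\Big)\Big\}
\qquad\text{and}\qquad
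\exp\Big\{-\frac{y^2}2+\sum_i\omega\Big(\frac{y\lambda_i}s\Big)\Big\}.
\]
Both exponents have nonpositive real part. By Weyl's inequality, $|\hat\lambda_i-\lambda_i|\le\|M-R\|$. The two functions therefore differ by at most
\[
\frac{y^2}{2s^2}\,|2\tr M^2-s^2|+\frac{4|y|^3}{s^3}\,\|M-R\|\,(\tr M^2+\tr R^2).
\]
Put $T^*=(T-\E_0T)/s$ and $\varepsilon=m^{-1/48}$. Lemma~\ref{lB2}, the Cauchy--Schwarz inequality and \eqref{quad} give
\[
|\E e^{{\rm i}yT^*}-\E e^{{\rm i}yL}|\le C\varepsilon(|y|+|y|^3).
\]

Take a fixed smooth decreasing step function from one to zero, and let $\chi$ be any translate of it, rescaled to have a transition interval of length $w\le1$. The Fourier transform of $\chi'$ is bounded by $C(1+w|y|)^{-4}$. By Fourier inversion,
\[
|\E\chi(T^*)-\E\chi(L)|\le C\varepsilon\int\frac{1+y^2}{(1+w|y|)^4}\,dy\le C\varepsilon w^{-3}.
\]
A nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\Prob(|P|\le w\|P\|_2)\le C\sqrt w$ \citep{cw}. Since $\|L-x\|_2\ge1$, we get $\Prob(|L-x|\le w)\le C\sqrt w$ for every $x$. The Kolmogorov distance is thus at most $C(\varepsilon w^{-3}+\sqrt w)$. Taking $w=\varepsilon^{2/7}$ gives the bound $C\varepsilon^{1/7}=Cm^{-1/336}$.
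\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
By Lemma~\ref{l1} and Theorem~\ref{t2}, it suffices to consider $L$. Put $a_i=\lambda_i/s$, so that $\sum_ia_i^2\le1/2$. If $a_1\to0$, then $|\sum_i\omega(ya_i)|\le|y|^3a_1\to0$, and $L\dto N(0,1)$. Conversely,
\[
\log|\E e^{{\rm i}L}|+\tfrac12=\sum_i\big\{a_i^2-\tfrac14\log(1+4a_i^2)\big\}.
\]
Every summand is nonnegative, so convergence to $N(0,1)$ forces $a_1\to0$.
\end{proof}

\section{Proof of Theorem~\ref{t3}}\label{aC}
\begin{proof}[Proof of Theorem~\ref{t3}]
Passing to subsequences, we may fix $N$. Then $s^2\le2n\tr R^2$, so $\lambda_1^2=o(\tr R^2)$. Also $\sigma^2\ge2\tr R^2$ by Lemma~\ref{l1}.

Fix $\varepsilon\in(0,1/2)$. For each $r\le N-2$, choose an even, smooth, compactly supported function $g_r$ on $\mathbb R^{n\times r}$ with $\|Nf-g_r\|_2\le\varepsilon$. Put $T_\varepsilon=\sum_kg_{p_k}(Z_k)$. The centered errors contain only Hermite terms of total degree at least two. So \eqref{mehler} gives
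\[
\Var(T-T_\varepsilon)\le\varepsilon^2\sum_{j,k}\|R_{jk}\|^2\le\varepsilon^2\sigma^2 .
\]

Write $Z=Z_0R^{1/2}$ with $Z_0$ standard Gaussian, and differentiate in $Z_0$. If $c$ bounds the operator norms of the Hessians of the $g_r$, then
\[
\|\nabla^2T_\varepsilon\|\le c\lambda_1,\qquad \|\nabla^2T_\varepsilon\|_F\le\beta:=c\,(n\tr R^2)^{1/2}.
\]
By evenness, $\E\nabla T_\varepsilon=0$. The Gaussian Poincar\'e inequality gives $\E|\nabla T_\varepsilon|^2\le\beta^2$ and $\Var|\nabla T_\varepsilon|^2\le4\beta^4$, so $\E|\nabla T_\varepsilon|^4\le5\beta^4$. By Theorem~2.2 of \citet{chat}, the total variation distance from the standardized $T_\varepsilon$ to $N(0,1)$ is at most
\[
\frac{2\sqrt5\,(\E|\nabla T_\varepsilon|^4)^{1/4}\,(\E\|\nabla^2T_\varepsilon\|^4)^{1/4}}{\Var T_\varepsilon}\le\frac{Cc^2\sqrt n\,\lambda_1}{(\tr R^2)^{1/2}}\to0 .
\]
The standardized $T$ and $T_\varepsilon$ differ by at most $2\varepsilon$ in $L^2$. Letting $\varepsilon\to0$ proves the first claim.

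For the second claim, Lemma~\ref{l1} gives $2t_{jk}\le\gamma(|j-k|)$. If $\tau^2<\infty$, the nonnegative sequence $\gamma$ is summable, and
\[
\lambda_1\le\max_j\sum_kt_{jk}^{1/2}\le2\sum_{l<K}\gamma(l)^{1/2}=o(\sqrt K).
\]
The last step applies the Cauchy--Schwarz inequality to the tail of the sum. Since $s^2\ge2K$ and $\sigma^2/K\to\tau^2$, the first claim applies.
\end{proof}

\section{Proofs of Theorems~\ref{t4} and~\ref{t5}}\label{aD}
\begin{proof}[Proof of Theorem~\ref{t4}]
The matrix $\Xi$ has $n'=n-1$ independent $N(0,R)$ rows, whatever the means are. Appendices~\ref{aA} and~\ref{aB} therefore apply with $\Xi$ in place of $Z$. Replacing $n$ by $n'$ changes $s$ by a factor $1+O(1/m)$.

Let $P_k$ project onto the column span of $\Xi_k$, and put
\[
A=\sum_k\frac{n'}{n'-p_k}\Big(P_k-\frac{p_k}{n'}I\Big).
\]
Since $\tr(P_jP_k)=\hat t_{jk}$, we have $\tr A=0$, $2\tr A^2=\hat s^2$ and $A_{11}=\sum_k\ell(\Xi_k)$. By \eqref{vrem} and Lemma~\ref{lA2},
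\[
\Big\|n'A_{11}-n'\sum_k\bar f(\Xi_k)\Big\|_2\le Csm^{-1/2}.
\]
Lemma~\ref{l1} and Corollary~\ref{c1} show that $n'A_{11}/s\dto N(0,1)$, with second moment tending to one.

The law of $A$ is invariant under orthogonal conjugation. Hence $A_{11}$ has the law of $g^\top Ag/|g|^2$, where $g\sim N(0,I_{n'})$ is independent of $A$. Put $W=g^\top Ag/s$ and $\vartheta=\hat s^2/s^2$. Since $|g|$ is independent of $g/|g|$ and $|g|^2/n'\to1$ in $L^2$, we get $W\dto N(0,1)$ and $\E W^2\to1$. The moments of a centered Gaussian quadratic form satisfy
\[
\E[W^2\mid A]=\vartheta,\qquad \E[W^4\mid A]\ge3\vartheta^2,\qquad \E[W^6\mid A]\le C\vartheta^3 .
\]
In particular, $\vartheta$ is tight.

Let $(W_\infty,\vartheta_\infty)$ be a subsequential limit in law. Let $\chi\ge0$ be continuous with compact support. The sixth moment bound gives uniform integrability, so
\[
\E[W_\infty^2\chi(\vartheta_\infty)]=\E[\vartheta_\infty\chi(\vartheta_\infty)],\qquad
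\E[W_\infty^4\chi(\vartheta_\infty)]\ge3\E[\vartheta_\infty^2\chi(\vartheta_\infty)].
\]
Let $\chi\uparrow1$. As $W_\infty$ is standard normal, we obtain $\E\vartheta_\infty=1$ and $\E\vartheta_\infty^2\le1$. Hence $\vartheta_\infty=1$ almost surely. The limit of $\tilde Z$ follows from Corollary~\ref{c1} and Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
Under the alternative the first row is $z+\nu$, where $z\sim N(0,R)$ and $\nu=(\Sigma^{\rm w})^{-1/2}\delta$. Thus $|\nu_k|^2=\Delta_k$. Write $T(\nu)$ for the resulting statistic.

Fix a block with $\Delta_k>0$ and drop the subscript on $z$, $\nu$ and $V$. Put $d=n-p_k$, $z_x=z+x\nu$ and $a_x=z_x^\top V^{-1}z_x$. By Taylor's formula, the shift changes $U_{N,k}$ by
\[
\Lambda_k+\int_0^1(1-x)\Big\{\frac{2N\nu^\top V^{-1}\nu}{1+a_x}-\frac{4N(\nu^\top V^{-1}z_x)^2}{(1+a_x)^2}\Big\}dx,
\qquad \Lambda_k=\frac{2N\nu^\top V^{-1}z}{1+a_0}.
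\]
The variable $(1+a_x)^{-1}$ has the law of $\chi^2_d/\{\chi^2_d+\chi^2_{p_k}(x^2\Delta_k)\}$, where the noncentral term is independent of $\chi^2_d$. Since $d\to\infty$ and $\Delta_k=o(N)$, we have $(n/d)(1+a_x)^{-1}\to1$ in $L^4$, uniformly in $k$ and $x$. Likewise $d\,\nu^\top V^{-1}\nu/\Delta_k\to1$ in $L^4$. By \eqref{H2},
\[
\|(\nu^\top V^{-1}z_x)^2\|_2\le C(\Delta_kn/d^3+\Delta_k^2/d^2).
\]
So the second term in braces has $L^1$ norm at most $C\Delta_k(1/d+\Delta_k/n)$. The integral therefore equals $\Delta_k$ up to an $L^1$ error $o(\Delta_k)$, uniformly in $k$.

The sum $\sum_k\Lambda_k$ is odd in $z$, so it has conditional mean zero given $\Xi$. Differentiating and applying the Cauchy--Schwarz inequality gives
\[
|H_k^{-1/2}\nabla_z\Lambda_k|^2\le\frac{36N^2\,\nu^\top V^{-1}\nu}{(d-2)(1+a_0)^2},
\]
and the right side has mean at most $C\Delta_k$. Since $\|H^{1/2}RH^{1/2}\|=\|M\|$, the Gaussian Poincar\'e inequality gives
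\[
\Var\Big(\sum_k\Lambda_k\ \Big|\ \Xi\Big)\le\|M\|\sum_k\E\big[|H_k^{-1/2}\nabla_z\Lambda_k|^2\mid\Xi\big]=o_P(s\Delta).
\]
Here we used $\|M\|\le\lambda_1+\|M-R\|=o_P(s)$, which follows from Lemma~\ref{lB2}. Thus
\[
T(\nu)=T(0)+\Delta+o_P(s+\Delta).
\]
Corollary~\ref{c1} and Theorem~\ref{t4} now give the claim along every subsequence on which $\Delta/s$ converges in $[0,\infty]$. It therefore holds along the whole sequence.
\end{proof}

\end{document}
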